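\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\title{FedACT Revisited: A Short Convergence Proof\\ via a Single Perturbation Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FedACT is a federated adaptive optimizer that mixes each local direction with a global correction and then rescales it coordinate by coordinate. Li et al.\ proved that it reaches the nonconvex rate $\mathcal{O}(1/\sqrt{T})$ under suitable parameter schedules. However, their argument follows modulation, correction, noise, and heterogeneity separately through seven lemmas. In this paper, we show that one estimate suffices: along every sample path, the FedACT direction stays within a fixed distance of the preconditioned stochastic gradient. The estimate follows from a one-line induction, and the textbook descent argument then completes the proof. The resulting bound holds for every stepsize and involves no variance or heterogeneity constant. One further substitution recovers the original explicit bound, with each term at least as small.
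\end{abstract}

\section{Introduction}

Adaptive methods for federated learning often steer their local steps with information from the server~\citep{sun2023}. FedACT~\citep{li2026} adds coordinate-wise modulation to this design. Each client mixes its preconditioned gradient with the previous round's mean direction, giving the latter weight $\rho$. It then multiplies each coordinate by a data-dependent coefficient in $[\tau,1/\tau]$. The main theorem of \citet{li2026} states that the mean squared gradient norm over $T$ local steps is $\mathcal{O}(1/\sqrt{T})$ when $\rho$ and $1-\tau$ are $\mathcal{O}(T^{-1/4})$.

The original proof, which is the only one we know of, treats the sources of error \textbf{\textit{one at a time}}. It needs an inner-product inequality for the modulation, a four-way decomposition of the gradient's second moment, three applications of Young's inequality, and a stepsize restriction. Yet the schedules in the theorem send the modulation and the correction to zero together. We therefore ask: \textbf{\textit{can the whole departure of FedACT from preconditioned SGD be handled as one bounded error?}} It can, and the size of that error is determined by the gap $\tau-\rho$ and the local drift.

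This paper makes three contributions.
\begin{itemize}
\item We prove a \textbf{\textit{single perturbation bound}} that controls the modulation, the correction, and the length of the update at once.
\item We deduce the main theorem of \citet{li2026} by one descent inequality, without their stepsize, variance, or heterogeneity conditions. None of their lemmas is assumed, and the only outside fact used is the quadratic upper bound for smooth functions.
\item We show that the same inequality implies their explicit bound for fixed $\rho$ and $\tau$, so the shorter proof loses nothing quantitatively.
\end{itemize}

\section{Related Work}

\paragraph{Global Correction and Coordinate Modulation.}
FedCM~\citep{xu2021} and FedLADA~\citep{sun2023} mix local directions with a previous global update. Cautious optimizers~\citep{liang2024} and MGUP~\citep{chang2025} reweight coordinates according to their agreement with the gradient. FedACT combines the two ideas. Our constant $P$ below, and the use of induction to bound the directions by it, come from Lemma~2 of \citet{li2026}. We run the induction on the \emph{error} of the direction, which makes their separate estimates for the modulation and the correction unnecessary.

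\paragraph{Local SGD with Bounded Gradients.}
\citet{stich2019} analyzes local SGD through the virtual average of the client models. \citet{yu2019} do so for nonconvex objectives with bounded gradient moments and no heterogeneity assumption. We use the same virtual sequence and, like \citet{li2026}, the same elementary drift estimate.

\paragraph{Gradient Methods with Errors.}
Writing an update as a descent direction plus an error is classical~\citep{bertsekas2000}. \citet{ajalloeian2020} show that a bias enters the nonconvex SGD bound through its square. \citet{surendran2024} treat preconditioned updates. They observe that a bias of order $t^{-1/4}$ preserves the rate, and that bounded updates remove the need for a stepsize restriction. Our final descent step is this standard argument, written out in full. What we add is the reduction of FedACT to it.

\section{Motivation: From Separate Estimates to One Perturbation}

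\paragraph{Observation 1: The selection rule plays no role.}
The theorem uses only the range of the coefficients. Each lies within $1/\tau-1$ of one, so the modulation is a small additive change to the direction, however it depends on the current gradient.

\paragraph{Observation 2: The correction can be absorbed.}
The correction is an average of earlier directions and re-enters with gain at most $\rho/\tau<1$. A bound on past errors therefore reproduces itself at the next step.

\paragraph{Observation 3: Heterogeneity cancels in the average.}
Once the gradients are evaluated at a common point, their client average is exactly the global gradient. There is no need to compare an individual client's gradient with the global one.

\section{Methodology: FedACT as Perturbed SGD}

\subsection{The Analyzed Recursion}

We study the recursion for which \citet{li2026} state their theorem, with full participation and no weight decay. The objective is $f=\frac1N\sum_{i=1}^N f_i$ on $\mathbb{R}^d$. There are $R$ rounds of $K$ local steps, indexed by $t=0,\dots,T-1$, where $T=RK$. All clients start at a fixed point $x_0$. At step $t$, client $i$ draws a stochastic gradient $g_{i,t}$ at its model $x_{i,t}$ and moves by $-\eta p_{i,t}$, where
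\begin{equation}\label{eq:direction}
p_{i,t}=\phi_{i,t}\odot\big((1-\rho)H_tg_{i,t}+\rho\Delta_t\big),
\qquad \tau\le\phi_{i,t,j}\le 1/\tau .
\end{equation}
Here $0<\rho<\tau\le1$, the product $\odot$ is coordinate-wise, and $H_t$ is a diagonal preconditioner shared by the clients. The coefficients $\phi_{i,t}$ may depend on the current gradients.

At the end of each round, every client model is replaced by the average model. The correction $\Delta_t$ is zero in the first round. Afterwards it is $-1/(K\eta)$ times the previous round's change in the average model, that is, the mean of the $NK$ directions used in that round. With bars denoting client averages,
\begin{equation}\label{eq:virtual}
\bar x_{t+1}=\bar x_t-\eta\bar p_t .
\end{equation}

\subsection{Gradient, Noise, and Error}

Set
\[
A_t=(1-\rho)H_t,\qquad h_t=\nabla f(\bar x_t),\qquad
\xi_t=\frac1N\sum_{i=1}^N\big(g_{i,t}-\nabla f_i(x_{i,t})\big),
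\]
and define the error $e_t$ by
\begin{equation}\label{eq:split}
\bar p_t=A_t(h_t+\xi_t)+e_t .
\end{equation}
If $e_t$ were zero, \eqref{eq:virtual} would be preconditioned SGD on $f$. Thus the only task specific to FedACT is to bound $\|e_t\|$.

\section{Convergence Analysis}

Our hypotheses, listed formally in Appendix~A, are a subset of those of \citet{li2026}. The objective is bounded below by $f^\star$, and each $f_i$ is $L$-smooth. The stochastic gradients are unbiased and have norm at most $G$. The preconditioner is predictable and satisfies $\mu I\preceq H_t\preceq MI$. Write $\Delta_f=f(x_0)-f^\star$ and
\begin{equation}\label{eq:constants}
m=(1-\rho)\mu,\qquad \Lambda=(1-\rho)M,\qquad
P=\frac{\Lambda G}{\tau-\rho},\qquad
\delta=(1-\tau+\rho+2\Lambda L\eta K)P ,
\end{equation}
so that $mI\preceq A_t\preceq\Lambda I$.

\begin{theorem}[FedACT convergence for every stepsize]\label{thm:main}
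Under Assumptions~\ref{as:f}--\ref{as:H}, for all $0<\rho<\tau\le1$ and $\eta>0$,
\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bar x_t)\|^2
\le\frac{2\Delta_f}{m\eta T}+\frac{\delta^2}{m^2}+\frac{L\eta P^2}{m}.
\end{equation}
In particular, fix $K$ and let $\rho=\rho_T=\mathcal{O}(T^{-1/4})$, $1-\tau=1-\tau_T=\mathcal{O}(T^{-1/4})$, and $\eta=\Theta(1/\sqrt T)$, with $\tau_T-\rho_T$ bounded away from zero. Then
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bar x_t)\|^2
=\mathcal{O}\Big(\frac1{\sqrt T}\Big)=\mathcal{O}\Big(\frac1{\sqrt{RK}}\Big).
\]
\end{theorem}

The second assertion is Theorem~1 of \citet{li2026}, whose hidden constant also depends on $K$. Appendix~A contains the entire proof. Appendix~B, which that proof does not need, recovers the explicit bound in their Theorem~2.

\section{Conclusion}

We gave a short proof of the FedACT convergence theorem by viewing the method as preconditioned SGD with one bounded error. This view also explains the parameter schedule. The error is of order $\rho+(1-\tau)+\eta K$ and enters the bound through its square, so $T^{-1/4}$ is the scale that matches the SGD rate.

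\appendix

\section*{Appendix A: Convergence Analysis}

\subsection*{Assumptions}

Let $\mathcal{F}_t$ be the history just before the gradients of step $t$ are drawn. It determines all the models $x_{i,t}$.

\begin{assumption}[Objective]\label{as:f}
We have $f\ge f^\star>-\infty$, and each $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Stochastic gradients]\label{as:g}
For all $i$ and $t$, $\E[g_{i,t}\mid\mathcal{F}_t]=\nabla f_i(x_{i,t})$ and $\|g_{i,t}\|\le G$ almost surely.
\end{assumption}

\begin{assumption}[Preconditioner]\label{as:H}
Each $H_t$ is $\mathcal{F}_t$-measurable, and $\mu I\preceq H_t\preceq MI$ for constants $0<\mu\le M$.
\end{assumption}

Lipschitz continuity of the gradient is the usual meaning of $L$-smoothness. \citet{li2026} display only the resulting quadratic upper bound, but use the Lipschitz property in their Lemmas~5 and~7.

\subsection*{Consequences of the Algorithm}

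\begin{lemma}[Single perturbation bound]\label{lem:error}
Almost surely, $\|p_{i,t}\|\le P$ and $\|e_t\|\le\delta$ for all $i$ and $t$.
\end{lemma}

\begin{proof}
Suppose all directions before step $t$ have norm at most $P$, which is vacuous for $t=0$. Then $\|\Delta_t\|\le P$, because $\Delta_t$ is zero or a mean of such directions. Since $|\phi_{i,t,j}-1|\le1/\tau-1$ and $\Lambda G+\rho P=\tau P$,
\begin{equation}\label{eq:key}
\|p_{i,t}-A_tg_{i,t}\|
=\big\|(\phi_{i,t}-\mathbf 1)\odot A_tg_{i,t}+\rho\,\phi_{i,t}\odot\Delta_t\big\|
\le\Big(\frac1\tau-1\Big)\Lambda G+\frac\rho\tau P
=P-\Lambda G .
\end{equation}
As $\|A_tg_{i,t}\|\le\Lambda G$, this gives $\|p_{i,t}\|\le P$ and closes the induction.

Consequently, $x_{i,t}$ and $\bar x_t$ both lie within $\eta KP$ of the common model at the start of the round, so $\|x_{i,t}-\bar x_t\|\le2\eta KP$. By \eqref{eq:split},
\[
e_t=\frac1N\sum_{i=1}^N\Big[(p_{i,t}-A_tg_{i,t})+A_t\big(\nabla f_i(x_{i,t})-\nabla f_i(\bar x_t)\big)\Big].
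\]
Hence $\|e_t\|\le(P-\Lambda G)+2\Lambda L\eta KP=\delta$, where we used $\Lambda G=(\tau-\rho)P$.
\end{proof}

\subsection*{Convergence Rate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:error}, the iterates stay in a bounded set, so all expectations below are finite. Since $A_t$ and $h_t$ are $\mathcal{F}_t$-measurable and $\E[\xi_t\mid\mathcal{F}_t]=0$, the noise in \eqref{eq:split} drops out:
\[
\E\langle h_t,\bar p_t\rangle
=\E\langle h_t,A_th_t+e_t\rangle
\ge\E\big[m\|h_t\|^2-\delta\|h_t\|\big]
\ge\frac m2\E\|h_t\|^2-\frac{\delta^2}{2m}.
\]
Insert this into the expectation of the smoothness inequality
\[
f(\bar x_{t+1})\le f(\bar x_t)-\eta\langle h_t,\bar p_t\rangle+\frac{L\eta^2}{2}\|\bar p_t\|^2 .
\]
Summing over $t$, using $f(\bar x_T)\ge f^\star$, and dividing by $m\eta T/2$ gives
\begin{equation}\label{eq:master}
\frac1T\sum_{t=0}^{T-1}\E\|h_t\|^2
\le\frac{2\Delta_f}{m\eta T}+\frac{\delta^2}{m^2}
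+\frac{L\eta}{m}\cdot\frac1T\sum_{t=0}^{T-1}\E\|\bar p_t\|^2 .
\end{equation}
Now $\|\bar p_t\|\le P$ yields \eqref{eq:main}.

Finally, if $\tau_T-\rho_T\ge c>0$, then $m\ge c\mu$ and $P\le MG/c$. Under the stated schedules $\delta=\mathcal{O}(T^{-1/4})$, so each term of \eqref{eq:main} is $\mathcal{O}(1/\sqrt T)$.
\end{proof}

\begin{remark}[Dependence on the current gradients]
The error $e_t$ need not be predictable or independent of $\xi_t$. Its bound holds on every sample path, which is why the coefficients $\phi_{i,t}$ may be chosen after seeing the gradients.
\end{remark}

\begin{remark}[Fixed parameters]
For fixed $\rho$, $\tau$, and $K$, with $\eta=\Theta(1/\sqrt T)$, the right side of \eqref{eq:main} is
\[
\mathcal{O}\Big(\frac1{\sqrt T}\Big)+\Big(\frac{1}{\tau-\rho}-1\Big)^2\frac{M^2G^2}{\mu^2}.
\]
The residual term depends on $\rho$ and $\tau$ only through their gap.
\end{remark}

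\section*{Appendix B: Recovering the Explicit Bound}

\citet{li2026} derive their main theorem from a finite-time estimate that also involves a variance bound $\sigma^2$ and a heterogeneity bound $\zeta^2$. Denote the left side of \eqref{eq:main} by $X$. In our notation, their Theorem~2 states that
\begin{equation}\label{eq:source}
X\le\frac{2\Delta_f}{a\eta T}+\frac{2b}{a}+\frac{L\eta q_0}{a}
\qquad\text{if}\qquad
\eta\le\min\Big\{\frac1{LK},\frac{a}{Lq_g}\Big\},
\end{equation}
where
\begin{gather*}
a=\frac{\tau m}{4},\qquad b=\frac{2\tau P^2W}{m},\qquad
W=\Big(\frac1\tau-\tau\Big)^2+\rho^2+(\Lambda L\eta K)^2,\\
q_g=\frac{8\Lambda^2}{\tau^2},\qquad
q_0=q_g\big(\sigma^2+\zeta^2+4L^2\eta^2K^2P^2\big)+\frac{2\rho^2P^2}{\tau^2}.
\end{gather*}
This too follows from \eqref{eq:master}.

\begin{proposition}[Variance-dependent bound]
In addition to Assumptions~\ref{as:f}--\ref{as:H}, suppose that $\E[\|g_{i,t}-\nabla f_i(x_{i,t})\|^2\mid\mathcal{F}_t]\le\sigma^2$ for all $i$ and $t$. If $\eta\le m/(4L\Lambda^2)$, then
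\begin{equation}\label{eq:variance}
X\le\frac{4\Delta_f}{m\eta T}+\frac{3\delta^2}{m^2}+\frac{4L\eta\Lambda^2\sigma^2}{m}.
\end{equation}
This stepsize range contains the one in \eqref{eq:source}, and each term of \eqref{eq:variance} is at most the corresponding term of \eqref{eq:source}.
\end{proposition}

\begin{proof}
Jensen's inequality gives $\E\|\xi_t\|^2\le\sigma^2$, and $\E\langle h_t,\xi_t\rangle=0$. By \eqref{eq:split} and Lemma~\ref{lem:error},
\[
\E\|\bar p_t\|^2\le2\Lambda^2\big(\E\|h_t\|^2+\sigma^2\big)+2\delta^2 .
\]
Substitute this into \eqref{eq:master}. Since $2L\eta/m\le1/(2\Lambda^2)\le1/(2m^2)$, we obtain
\[
X\le\frac X2+\frac{2\Delta_f}{m\eta T}+\frac{3\delta^2}{2m^2}+\frac{2L\eta\Lambda^2\sigma^2}{m},
\]
which is \eqref{eq:variance}.

For the comparison, $\tau\le1$ gives
\[
\frac{a}{Lq_g}=\frac{\tau^3m}{32L\Lambda^2}\le\frac{m}{4L\Lambda^2},\qquad
\frac2a\ge\frac4m,\qquad
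\frac{q_0}{a}\ge\frac{4\Lambda^2\sigma^2}{m}.
\]
These settle the stepsize range and the first and third terms. For the middle term, $1-\tau\le\frac12(1/\tau-\tau)$, so Cauchy--Schwarz gives $\delta^2\le(\frac14+1+4)P^2W$. Therefore
\[
\frac{3\delta^2}{m^2}\le\frac{63}{4}\cdot\frac{P^2W}{m^2}\le\frac{16P^2W}{m^2}=\frac{2b}{a}.\qedhere
\]
\end{proof}

\section*{Appendix C: Limitations and Future Work}

\paragraph{Scope of the Analyzed Recursion.}
Like the original theorem, ours concerns the recursion \eqref{eq:direction}. The implemented optimizer also has first-moment averaging, client-specific preconditioners that use the current gradient, weight decay, and partial participation. Neither proof covers these features.

\paragraph{Theoretical Assumptions.}
Bounded gradients already limit the noise and the client disagreement along the trajectory. Omitting the variance and heterogeneity assumptions therefore mainly simplifies the argument, and adds little generality. Both proofs also require $\rho<\tau$, so the experimental default $\rho=\tau=1/2$ of \citet{li2026} lies just outside their range. Treating that case would likely require the trust-score selection rule, which neither proof uses.

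\end{document}
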